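# Which reconstruction criteria come from finite state Markov pixel models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Maximum Entropy on the Mean (MEM), the large deviations of a default model for the pixel amplitudes determine the functional to be minimized. We ask which functionals arise when amplitudes in $[0,1]$ are read from a finite state, nearest neighbour Markov field on a square grid, with free boundary and with zero weights permitted. Every such criterion satisfies a condition of Shearer type, which links a picture to its magnified parts. Conversely, every functional that satisfies this condition, and is computable from below up to an additive constant, is exactly the criterion of such a field. For $\gamma$-divergences with domain in $[0,1]$ we obtain a necessary and sufficient condition for realization by uniformly distributed patterns with binary amplitudes. A Markov criterion that depends only on the histogram is always a minimum of $\gamma$-divergences. If the amplitudes are multiplied by independent random factors, every $\alpha$-divergence of computable order $\alpha>1$ is obtained too.

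**Keywords**

Maximum entropy on the mean, Markov random fields, two-dimensional constraints, large deviations, Shearer's inequality, computability.

## I. Introduction

Suppose that a positive measure $G$ on $V=[0,1]^2$ is to be recovered from the information

$$\int_V\varphi\,dG\in\mathcal K,\tag{I.1}$$

where $\varphi$ is a continuous vector valued function and $\mathcal K$ is closed and convex. The usual procedure is to minimize a criterion $\mathcal I(G)$ subject to (I.1). The MEM method [6], [9] derives the criterion from a probabilistic model. Random amplitudes are attached to the pixels, and $\mathcal I$ is the large deviations rate function of the resulting random measure.

Independent, identically distributed amplitudes lead to $\gamma$-divergences in which $\gamma$ is a Cramér transform. This is a real restriction. As Csiszár, Gamboa and Gassiat [5] point out, it excludes the $\alpha$-divergences with $\alpha>1$, $\alpha\neq2$. These authors obtained new criteria from two kinds of dependence. Linear transfer gave shape constraints and Sobolev norms, and exchangeability gave non-convex minima of $\gamma$-divergences.

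This raises the inverse question: which criteria can dependence between pixels produce? We treat it for finite state Markov random fields, the classical description of pixel dependence [10]. The interaction will be the same at all pixels and for all grid sizes. Subject to a computability hypothesis, the answer is that there is just one restriction. The cost of a picture must be distributable over $V$ with a bounded density, in such a way that every subsquare pays for the part of the picture that it contains.

The closest earlier result is the theorem of Hochman and Meyerovitch [11]: the entropies of two-dimensional constraints of finite type are the non-negative numbers computable from above. Related constructions realize effective convex sets of frequencies [2] and effective one-dimensional subshifts [1], [8]. Convex functions of finitely many variables have been realized as pressures in [13], [12], using continuous potentials that need not have finite range. These results concern spatially homogeneous quantities or infinite configurations. Large deviations of a whole macroscopic picture are known for particular models, such as domino tilings and random surfaces [4], [16], where the rate function is the integral of a local convex function. Here the entire rate function on the space of pictures is prescribed, and it need not be convex or of integral form.

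Section II recalls how a criterion governs the MEM and Bayesian solutions. Section III contains the main theorem and examples. Section IV treats divergences and criteria that depend only on the histogram. The proofs are in the Appendices.

A special case gives the flavour of the results. Let $\gamma$ be any computable convex function on $[0,1]$ with minimum $0$. Then there is a finite set of black and white square tiles, with rules saying which tiles may touch, that has the following property. Among all tilings of the $n\times n$ square, the proportion that look like a given grey level picture $g$ is $\exp(-n^2\int\gamma(g))$, in the sense of large deviations. Thus the counting argument that gives Shannon entropy for unconstrained pixels gives any such entropy for suitably constrained ones.

## II. Default models and their criteria

### A. Stochastic interpretation

Let $P_V$ be Lebesgue measure on $V$; integrals with no indicated measure refer to it. Put $\Lambda_n=\{1,\dots,n\}^2$. A *default model* is a sequence of joint distributions $F_n$ of non-negative amplitudes $Y_u$, $u\in\Lambda_n$. It *has criterion* $\mathcal I$ if

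$$\nu_n=n^{-2}\sum_{u\in\Lambda_n}Y_u\,\delta_{u/n}$$

satisfies a large deviations principle (L.D.P.) in the weak topology, with speed $n^2$ and good rate function $\mathcal I$.

Let $Q_n^{MEM}$ minimize the $I$-divergence $D(Q\|F_n)$ among those $Q$ for which $E_Q\nu_n$ satisfies (I.1). Let $G_n^{MEM}$ be the expectation of $\nu_n$ under $Q_n^{MEM}$. Denote by $S$ the set of positive measures satisfying (I.1), and by $S^\circ$ the set of those with $\int\varphi\,dG\in\operatorname{Int}\mathcal K$. Let $\tilde{\mathcal I}$ be the largest convex lower semicontinuous minorant of $\mathcal I$.

The next statement adapts [5, Theorems IV.1 and IV.2]. "Accumulates" means that the sequence is relatively compact and that all its limit points lie in, or are concentrated on, the indicated set.

**Proposition II.1:** Let a default model have criterion $\mathcal I$, and suppose that $\sup_n n^{-2}\log E\exp(t\sum Y_u)<\infty$ for every $t$.

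(a) If $\inf_{S^\circ}\mathcal I=\min_S\mathcal I<\infty$, the conditional distribution of $\nu_n$ given $\nu_n\in S$ accumulates on the minimizers of $\mathcal I$ in $S$.

(b) If $\tilde{\mathcal I}$ is finite somewhere on $S^\circ$, then $G_n^{MEM}$ exists for large $n$ and accumulates in the minimizers of $\tilde{\mathcal I}$ in $S$.

The proof is in Appendix D.

### B. Markov models

A *Markov model* is given by a finite set $A$ of states, two functions $w_1,w_2:A\times A\to[0,\infty)$, and a map $y:A\to[0,1]$. The weight $w(\omega)$ of a pattern $\omega\in A^{\Lambda_n}$ is the product of $w_1$ over its horizontally adjacent pairs and of $w_2$ over its vertically adjacent pairs. We assume that $Z_n=\sum_\omega w(\omega)>0$ for all $n$. The pattern $\omega$ has probability $w(\omega)/Z_n$, and $Y_u=y(\omega_u)$.

If $w_1,w_2$ take only the values $0$ and $1$, we speak of a *constraint*, and call the patterns of weight $1$ *admissible*. If $y$ is also $\{0,1\}$-valued, we speak of a *counting model*.

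A *picture* is a measurable function $g:V\to[0,1]$, identified with the measure $gP_V$. The set $\mathcal G$ of pictures is weakly compact, and its topology is given by the norm

$$\|g\|=\sup_R\Big|\int_R g\,\Big|,$$

where $R$ runs over the rectangles in $V$. All rectangles and squares have sides parallel to the axes.

A pattern $\omega$ defines the step picture $g_\omega$ with values $y(\omega_u)$. The bounded Lipschitz distance between $g_\omega P_V$ and $\nu_n$ is $O(1/n)$. Hence $g_\omega$ may replace $\nu_n$ in the L.D.P., and the criterion of a Markov model is infinite outside $\mathcal G$.

## III. MEM with Markov amplitudes

### A. The attainable criteria

For a square $W=t_0+rV$, of area $|W|=r^2$, the *zoom* of $g$ to $W$ is the picture $g_W(t)=g(t_0+rt)$.

Call $\mathcal I:\mathcal G\to[0,\infty]$ *hereditary* if it is lower semicontinuous, has minimum $0$, and satisfies the following condition for some constant $C$. Whenever $\mathcal I(g)<\infty$, there is a measurable $e:V\to[0,C]$ with

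$$\int_V e=\mathcal I(g),\qquad \int_W e\ \ge\ |W|\,\mathcal I(g_W)\quad\text{for every square }W\subset V.\tag{III.1}$$

For the entropy $\mathcal H=C-\mathcal I$, this implies $\mathcal H(g)\le\sum_i a_i|W_i|\,\mathcal H(g_{W_i})$ whenever $a_i>0$ and $\sum a_i1_{W_i}\ge1$. That is a macroscopic form of Shearer's inequality [3].

An *elementary functional* is a minimum of finitely many affine functions, with rational coefficients, of integrals over rational rectangles. Every lower semicontinuous $\mathcal I\ge0$ is the supremum of some sequence of elementary functionals. We call $\mathcal I$ *semicomputable* if, for some real $c$, the functional $\mathcal I-c$ is the supremum of such a sequence that can be listed by an algorithm.

**Theorem III.1:**

(a) If a Markov model has a criterion, this criterion is hereditary.

(b) Every semicomputable hereditary functional is the criterion of a counting model.

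(c) Every hereditary functional is a pointwise limit of criteria of counting models.

The proof is in Appendix A.

**Remarks:**

i) There are only countably many counting models, so (b) needs some hypothesis beyond heredity. Semicomputability is necessary for $\gamma$-divergences, by Theorem IV.1. We do not claim that it is necessary in general.

ii) The models in (b) have large state sets and use zero weights. They settle which criteria have a stochastic interpretation, and are not proposed for numerical work.

### B. Scaling limits of constraints

The main step is to prescribe the pictures that admissible patterns can show, without creating unwanted entropy. Let $\mathcal P=\mathcal G\times\mathcal G$, with the maximum of the two norms. Elementary functionals on $\mathcal P$ may involve both components.

**Theorem III.2:** Let $\mathcal X=\{p\in\mathcal P:\Psi_j(p)\le0\text{ for all }j\}$, where $(\Psi_j)$ is a computable sequence of elementary functionals. Suppose that $\mathcal X$ is non-empty, and that $p\in\mathcal X$ implies $p_W\in\mathcal X$ for every square $W\subset V$.

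Then there is a constraint in which every state shows a pair of bits and certain states are flagged, with the following properties. Here $p_\omega\in\mathcal P$ is the step function of the bits shown by $\omega$, and $N(\omega)$ is the number of flagged pixels.

(i) The sum of $64^{-N(\omega)}$ over the admissible patterns on $\Lambda_n$ is at most $\exp o(n^2)$.

(ii) If $\omega_n$ is admissible on $\Lambda_n$, every limit point of $p_{\omega_n}$ belongs to $\mathcal X$.

(iii) For each $p\in\mathcal X$ there are admissible patterns $\omega_n$ on $\Lambda_n$, $n\ge1$, with $p_{\omega_n}\to p$ and $N(\omega_n)=o(n^2)$.

The difficulty is that the rules know neither $n$ nor the position of the boundary. Nevertheless, the picture at scale $n$ must be checked inside $\Lambda_n$ itself. In Appendix B this is done by storing reduced copies of the picture at all scales and testing each of them.

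### C. Prior information that can be incorporated

If $\mathcal I$ is bounded where it is finite, and $\mathcal I(g_W)\le\mathcal I(g)$ always holds, then (III.1) is satisfied with a constant $e$. Also, the sum of two semicomputable hereditary functionals with a common zero is semicomputable and hereditary. Theorem III.1(b) therefore covers the following criteria and their sums.

- **Shape.** Let $\mathcal I$ be $0$ on convex pictures and $+\infty$ elsewhere. Convexity is preserved by zooming. It is expressed by the inequalities $\int_{R+z}g+\int_{R-z}g\ge2\int_Rg$ for rational $R$ and $z$. Monotonicity is treated in the same way.
- **Smoothness.** For rational $B>0$, let $\mathcal I(g)=\int|\nabla g|^2$ if this is at most $B$, and $+\infty$ otherwise. We have $\int|\nabla g_W|^2=\int_W|\nabla g|^2$. Semicomputability holds because the Dirichlet integral is the supremum, over square grids, of the sum of the squared differences of adjacent cell means.

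Theorem III.1(a) also excludes some natural convex criteria.

- The functional $\big(\int(g-\frac12)^2\big)^2$ is not the criterion of a Markov model. If $g=1$ on one quarter $W$ of $V$ and $g=\frac12$ elsewhere, then $\mathcal I(g)=\frac1{256}$, whereas $|W|\mathcal I(g_W)=\frac1{64}$.
- No Markov criterion is finite exactly on the pictures of total variation at most $B$, where $0<B<\infty$. A checkerboard confined to a tiny square belongs to this set, while its zoom need not.

## IV. Divergences and symmetric criteria

For a closed convex $\gamma:[0,1]\to[0,\infty]$, write $D_\gamma(g)=\int\gamma(g)$. This is the $\gamma$-divergence of $gP_V$ from $P_V$.

**Theorem IV.1:** Let $\min\gamma=0$. Then $D_\gamma$ is the criterion of a counting model if and only if both of the following hold:

(i) $\gamma$ is bounded on the set where it is finite;

(ii) for some real $c$, the function $\gamma-c$ is the supremum on $[0,1]$ of a computable sequence of affine functions with rational coefficients.

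In particular, no smoothness of $\gamma$ is required, in contrast with Cramér transforms.

Call $\mathcal I$ *symmetric* if $\mathcal I(g)$ depends only on the distribution of $g$ under $P_V$. The criteria obtained in [5] from exchangeable amplitudes are symmetric, and de Finetti's theorem explains why they are minima of $\gamma$-divergences. Markov fields need not be exchangeable, yet the same form is forced.

**Theorem IV.2:** A symmetric lower semicontinuous functional on $\mathcal G$ with minimum $0$ is hereditary if and only if

$$\mathcal I(g)=\min_{\vartheta\in\Theta}D_{\gamma_\vartheta}(g)\tag{IV.1}$$

for some $C$ and some family of closed convex functions $\gamma_\vartheta:[0,1]\to[0,C]\cup\{+\infty\}$. Hence every symmetric criterion of a Markov model has this form, and every semicomputable functional of this form with minimum $0$ is the criterion of a counting model.

Finally, consider the $\alpha$-divergence on all positive measures. For $\alpha>1$ it equals $\int\gamma_\alpha(dG/dP_V)$ if $G\ll P_V$, and $+\infty$ otherwise, where

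$$\gamma_\alpha(y)=\frac{y^\alpha-\alpha(y-1)-1}{\alpha-1},\qquad y\ge0 .$$

**Theorem IV.3:** For every computable $\alpha>1$, the $\alpha$-divergence is the criterion of a default model $Y_u=B_u\xi_u$. Here $(B_u)$ are the amplitudes of a counting model. The $\xi_u$ are i.i.d., non-negative, independent of $(B_u)$, and have all exponential moments.

By Proposition II.1, these divergences thus have both an MEM and a Bayesian interpretation, provided that $S^\circ$ contains a measure of finite divergence. The three theorems are proved in Appendix C.

## Appendices

### A. Proof of Theorem III.1

*Part (a).* We follow the chain rule proof of Shearer's inequality. Normalize the weights to be at most $1$. Cutting $\Lambda_n$ into $m\times m$ squares gives $Z_n\le Z_m^{\lfloor n/m\rfloor^2}|A|^{2mn}$. Hence $h=\lim n^{-2}\log Z_n$ exists. It is finite because the positive weights are bounded below.

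Let $\mathcal I(g)<\infty$. By the L.D.P. lower bound, there are $\delta_n\to0$ such that the patterns with $\|g_\omega-g\|<\delta_n$ have total weight at least $\exp n^2(h-\mathcal I(g)-o(1))$. Condition $\omega$ on this event, order the pixels lexicographically, and put

$$s_n(u)=H(\omega_u\mid\omega_v,\ v<u)+E\log w_u(\omega).$$

Here $w_u$ is the product of the weights joining $u$ to its left and lower neighbours. The numbers $s_n(u)$ are bounded by a constant that depends only on the model. Their sum $H(\omega)+E\log w(\omega)$ is the logarithm of the total weight above, so

$$\sum_u s_n(u)\ge n^2\big(h-\mathcal I(g)-o(1)\big).\tag{A.1}$$

Given a square $W$, choose $m\times m$ squares of pixels $W_n$ with $W_n/n\to W$. Conditioning reduces entropy, so the restriction $\omega'$ of $\omega$ to $W_n$ satisfies

$$\sum_{u\in W_n}s_n(u)\le H(\omega')+E\log w(\omega')+O(n).$$

By Jensen's inequality, $H(\omega')+E\log w(\omega')$ is at most the logarithm of the total weight of the possible values of $\omega'$. These are patterns on $\Lambda_m$ whose pictures tend uniformly to $g_W$. The L.D.P. upper bound and lower semicontinuity give

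$$\limsup_n n^{-2}\sum_{u\in W_n}s_n(u)\le|W|\big(h-\mathcal I(g_W)\big).\tag{A.2}$$

Let $s$ be a weak limit point of the step functions $s_n$, and put $e=h-s$. Then (A.1) and (A.2) give (III.1). The function $e$ is bounded independently of $g$. It is non-negative almost everywhere, since its integral over every square is non-negative.

*Part (b).* First take any $\mathcal X$ as in Theorem III.2 and an integer $b\ge2$. Write $p=(g,\sigma)$ and

$$\mathcal H(g)=\max\Big\{\log b\int\sigma\ :\ (g,\sigma)\in\mathcal X\Big\},\qquad\max\emptyset=-\infty .$$

In the constraint of that theorem, replace each unflagged state by $64$ copies. Then replace each state whose second bit is $1$ by $b$ copies. Let the first bit be the amplitude. For a set $\mathcal B\subset\mathcal G$, the number of admissible patterns with picture in $\mathcal B$ is now

$$64^{n^2}\sum_{\omega:\ g_\omega\in\mathcal B}64^{-N(\omega)}\exp\Big(n^2\log b\int\sigma_\omega\Big),$$

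where $\omega$ runs over the admissible patterns of the original constraint.

For closed $\mathcal B$, the exponential rate of the sum is at most $\sup_{\mathcal B}\mathcal H$, by (i), (ii) and compactness. For open $\mathcal B$ it is at least $\sup_{\mathcal B}\mathcal H$, by (iii). As $\mathcal H$ is upper semicontinuous, this counting model has criterion $\max\mathcal H-\mathcal H$.

Now let $\mathcal I$ be hereditary, with $\mathcal I-c=\sup_j\Phi_j$ for a computable sequence of elementary functionals. Subtracting an integer from all $\Phi_j$, we may assume $c\ge C$. Choose $b$ with $\log b\ge c$, and let $\mathcal X$ consist of the pairs $(g,\sigma)$ with

$$\log b\int\sigma_W+\Phi_j(g_W)\le0\quad\text{for all }j\text{ and all squares }W\subset V.\tag{A.3}$$

This set is invariant under zooming. By continuity, rational squares suffice in (A.3). Since $\sigma\ge0$, the factor $\log b$ may be replaced by all smaller positive rationals. Thus $\mathcal X$ is defined by a computable sequence of elementary functionals.

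Taking $W=V$ gives $\mathcal H\le c-\mathcal I$. If $\mathcal I(g)<\infty$, then $\sigma=(c-e)/\log b$ has values in $[0,1]$ and satisfies (A.3), by (III.1). Hence $\mathcal X\ne\emptyset$ and $\mathcal H=c-\mathcal I$. The criterion is therefore $\mathcal I$.

*Part (c).* Proceed as in (b) with a sequence $(\Phi_j)$ that need not be computable. Let $\mathcal X_m$ be defined by (A.3) for $j\le m$ only. These compact sets satisfy the hypotheses of Theorem III.2 and decrease to $\mathcal X$. By compactness, the corresponding $\mathcal H_m$ decrease pointwise to $c-\mathcal I$, and their maxima decrease to $c$. ∎

### B. Proof of Theorem III.2

The dyadic layout of lines, and the drawing of computations in a tiling, follow Robinson [15]. Showing binary digits on dyadic families of columns, like the duplication of states in Appendix A, is an idea of [11]. The rounding procedures are one-dimensional error diffusion, as used in halftoning.

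#### B.1. A pyramid in the plane

The *pyramid* consists of *sheets* $k=0,1,\dots$, each a copy of $\mathbb Z^2$, whose points are called *nodes*. The nodes of sheet $0$ are the pixels. Node $x$ of sheet $k$ has the *block* of pixels $2^kx+\{0,\dots,2^k-1\}^2$. It has the parent $\lfloor x/2\rfloor$ on sheet $k+1$, and four children if $k\ge1$.

Put $\operatorname{lev}(i)=k$ if $i$ is an odd multiple of $2^{k-1}$, and $\operatorname{lev}(0)=\infty$. This assigns a *level* to every row and column of pixels. For $k\ge1$, node $x$ of sheet $k$ *sits* at the pixel $2^kx+(2^{k-1},2^{k-1})$. Thus these nodes sit at the crossings of lines of level $k$. A pixel sits at itself.

A *rule system* consists of a finite set of labels and a rule at each node. The rule involves the labels of the children of the node and of the nodes within a fixed distance on its sheet. It is the same throughout each sheet, and the same on all but finitely many sheets. Some labels, not used on sheet $0$, are flagged.

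**Lemma B.1:** For every rule system there are a constant $c_0$ and a constraint, whose states include a pixel label and some of whose states are flagged, such that the following hold.

(a) A labelling of the pyramid that obeys the rule at all nodes sitting in $\Lambda_n$ yields an admissible pattern $\omega$ with the same pixel labels. Moreover, $N(\omega)$ is the number of flagged nodes sitting in $\Lambda_n$.

(b) Let $\omega$ be admissible on $\Lambda_n$, and let $k\ge1$ and $n\ge4c_02^k$. Call *core* the part of $\Lambda_n$ at distance at least $c_02^k$ from its boundary. After a translation of the coordinates, $\omega$ defines a labelling of sheets $0,\dots,k$ that obeys the rules in the core and has at most $N(\omega)$ flagged nodes there. The translation, taken modulo $2^{k+1}$, and this labelling determine $\omega$, except on lines of level greater than $k$ and within distance $O(2^k)$ of the boundary.

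*Proof:* Let each pixel carry its coordinates modulo $2$ and a symbol $d\in\{-2,\dots,2\}$. The *standard* value of $d(i,j)$ is $\operatorname{lev}(i)-\operatorname{lev}(j)$, truncated to $[-2,2]$. We impose four conditions, all of which the standard values allow.

1. On an odd row, $d$ follows the cycle $0,1,0,2$, with the zeros in the odd columns.
2. On an even row, after deletion of the entries $-2$, it follows the cycle $-1,0,-1,1,-1,0,-1,2$.
3. Each column carries a constant bit. At a pixel with $d=0$, this bit tells which of the two zeros in the cycle of the row occurs there.
4. The same three conditions hold with rows and columns exchanged and $d$ replaced by $-d$.

These are nearest neighbour conditions once each pixel records the current positions in its two cycles.

We claim that, for $n\ge2^{k+3}$ and after a translation, $d$ is standard on all lines of level at most $k$, at distance more than $2^k$ from the boundary. For $k=1$, condition 3 puts all odd rows in the same phase, and likewise all odd columns. A translation makes these phases standard.

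Assume the claim for $k$, and consider a row of level $k+1$. It shows $-2$ in the columns of level less than $k$, and $-1$ in those of level $k$. Between two consecutive columns of level $k$ there is exactly one column of higher level. By condition 2, the entries in these higher columns follow the cycle $0,1,0,2$. In particular they are non-negative.

By symmetry, a column of level $k+1$ has non-positive entries in the rows of level greater than $k$. So $d=0$ wherever two lines of level $k+1$ cross, and our row shows $1$ and $2$ alternately in the columns of level greater than $k+1$. By condition 3, all rows of level $k+1$ have the same phase. A horizontal translation by $0$ or $2^{k+1}$ makes this phase standard, without affecting the lower levels. Columns are treated alike. The argument uses an extra margin of $2^{k-1}$, so the claim follows.

Next, enlarge each label by copies of the labels that its rule involves. Also include $\min(k,k_1)$, where the rule is the same on all sheets $k\ge k_1$. Each rule then becomes a condition on a single label. What remains are consistency conditions between neighbours on a sheet, and between parent and child.

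Every pixel carries its own label and that of its parent, the latter being common to the $2\times2$ block. A pixel with $d=0$ carries the label of the node sitting there. The rule of that node is imposed at this pixel, which is flagged if the label is. Along each horizontal or vertical run of pixels with $d\ne0$, we transmit the labels at the two ends of the run and require them to be consistent.

Finally, a pixel with $d=1$ in a row of level $k$ lies between two nodes of sheet $k$ with a common parent. That parent is at one end of the vertical run through the pixel, and the bit of the row tells which end. Consistency between parent and children is imposed there.

Statement (a) follows by using the standard values of $d$, and (b) follows from the claim. ∎

#### B.2. The rules

Dividing each $\Psi_j$ by a positive rational, we assume that it is $1$-Lipschitz. The labels have four parts. Unused fields are blank.

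**1) Digits.** A node of a sheet $k\ge1$ has a *digit* in $\{0,1\}^2$. It must be flagged if its digit differs from that of its left neighbour, or if one of its children is flagged.

Every node also has an *output* in $\{0,1\}^2$. The two left children of a node inherit its output. The two right children receive its digit as their output. The output of a pixel is the pair of bits that it shows. Thus a pixel in a column of level $k$ shows the digit of its ancestor on sheet $k$.

**2) Cells.** Some rows of each sheet are *marked*. Every row has a counter modulo $4$ which, going upwards, increases by one at marked rows and is otherwise unchanged. On sheet $0$ all rows are marked. On a higher sheet, a row is marked exactly when one of its two rows of children is marked and has counter $0$. The same rules apply to columns.

By induction, the marked rows of sheet $k$ are the ancestors of one residue class of pixel rows modulo $4^k$, and similarly for columns. They cut sheet $k$ into *cells* of $2^k\times2^k$ nodes, each with a marked bottom row and left column. The corresponding pixel lines cut the plane into squares of side $4^k$, the *territories* of these cells.

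**3) Summaries.** The following is done for each of the two components. Every node has a *summary* bit, constant along each column of a cell. On sheet $0$ it is the output.

Cells are stacked vertically in groups of four, with row counters $0,1,2,3$. Every node carries the four summaries found in its column within its group. This list is constant along the column within the group, and each node checks its own entry.

A node in a marked row of a sheet $k\ge1$ has two children in a marked row with counter $0$. Let $\Sigma\in\{0,\dots,8\}$ be the sum of their two lists. The node has a remainder $\rho\in\{0,\dots,7\}$, and we require

$$8\cdot\text{summary}+\rho=\Sigma+\rho_{\text{left}},$$

where $\rho_{\text{left}}$ is the remainder of its left neighbour.

The *value* of a cell is the mean of the summaries in its bottom row. On sheet $k$, in each component,

$$|\text{value}-\text{mean output over the territory}|\le3\cdot2^{-k}.\tag{B.1}$$

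To see this, take an interval of nodes in a marked row. Compare $8^k$ times the sum of its summaries with the number of ones shown in its pixel columns, within the corresponding strip of $4^k$ pixel rows. Let $E_k$ be the largest possible difference. The remainders telescope, so $E_0=0$ and $E_k\le4E_{k-1}+7\cdot8^{k-1}$. Hence $E_k\le2\cdot8^k$. The horizontal offset between the blocks of a cell and its territory is less than $2^k$, which adds at most $8^k$. Division by $16^k$ gives (B.1).

**4) Tests.** This part is present on the sheets $k\ge k_0$, with $k_0$ chosen below. Index the cells of a sheet by $z\in\mathbb Z^2$.

The bottom row of cell $z$ holds a *table* $T_z(a)$, $a\in\{-k,\dots,k\}^2$. Each entry is either a possible value or the symbol "void". The table is written at the left end of the row, in a unique format of length $O(k^3)$. A vertical and a diagonal track copy it to the bottom rows of the cells $z+(0,1)$ and $z+(1,1)$.

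The rows of each cell display the evolution of a deterministic cellular automaton, with the bottom row as input and a fixed number of steps per row. The automaton first shifts the summaries to the left end. There, binary counters with carries moving to the right add them up and measure the length $2^k$. This takes $O(2^k)$ steps. We choose the number of steps per row so that, for large $k$, it uses at most half the height of the cell.

The automaton then simulates a Turing machine that works in two stages.

- It rejects unless the table has the right format, $T_z(0)$ is the value of $z$, and $T_z(a)=T_{z-v}(a+v)$ for $v=(0,1)$ and $v=(1,1)$, whenever both indices are in range.
- For $j=1,2,\dots$, it examines every $r\times r$ subtable of consecutive non-void entries with $r\le k$. It regards the subtable as a step function $q\in\mathcal P$, and rejects if $\Psi_j(q)>20/r$.

The machine idles if it runs out of space, and is cut off at the top of the cell. The last rule forbids a node to be in the rejecting state.

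For fixed $j$, the first stage and the first $j$ tests take time polynomial in $k$. They are therefore completed when $k$ is large. Choose $k_0\ge5$ so that, for $k\ge k_0$, the table fits and the first stage is completed.

Consider a rectangular array of cells in which the rules hold, with at least two rows and at most $k+1$ rows and columns. It is connected by the steps $\pm(0,1)$ and $\pm(1,1)$. So the first stage ensures that

$$T_z(z'-z)=\text{value of }z'\quad\text{for all }z,z'\text{ in the array}.\tag{B.2}$$

We apply Lemma B.1 to this rule system.

#### B.3. Verification

Two simple estimates will be used. If $W'\subset W$ are squares whose sides have ratio $1-\eta$, and $p$ has values in $[0,1]^2$, then

$$\|p_W-p_{W'}\|\le6\eta.\tag{B.3}$$

Indeed, corresponding rectangles in $W$ and $W'$ have a symmetric difference of relative area at most $4\eta$, and the change of normalization contributes at most $2\eta$. Secondly, replacing a picture by its means on an $r\times r$ grid moves it by at most $4/r$. This is because the boundary of a rectangle cuts at most $4r$ grid squares.

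*Proof of (i).* Fix $k$ and use Lemma B.1(b). The translation, and the states and labels within a distance from the boundary that depends only on $k$, contribute a factor $\exp O_k(n)$. The lines of level greater than $k$ contribute at most $|A|^{2^{1-k}n^2+O(n)}$, where $A$ is the state set.

Given these data, the remaining labels are determined by the digits and flags on sheets $1,\dots,k$ and the outputs on sheet $k$. Indeed, the other outputs are determined downwards. The marks, counters, summaries and remainders are then determined sheet by sheet, starting from the boundary. The tables are determined by (B.2), and they determine the tracks and the computations.

An unflagged node has the digit of its left neighbour. So a set of $N$ flagged nodes allows at most $4^N$ choices of digits, of total weight at most $16^{-N}$. The parent of a flagged node is flagged. Hence the sum of $16^{-N}$ over the possible flag sets in the tree below a node of sheet $j$ is at most $\zeta_j$, where

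$$\zeta_0=1,\qquad\zeta_{j+1}=1+\zeta_j^4/16 .$$

By induction, $\zeta_j\le2$. Including its output, each node of sheet $k$ thus contributes a factor of at most $8$. Therefore

$$\limsup_n n^{-2}\log\sum_\omega64^{-N(\omega)}\le2^{1-k}\log|A|+4^{-k}\log8 .$$

Now let $k\to\infty$.

*Proof of (ii).* Suppose that $p_{\omega_n}\to p$ along a subsequence, and that $\Psi_j(p)>0$ for some $j$. Fix a large number $L$, and choose $k=k(n)$ with $L\le n/4^k<4L$. Then $k\to\infty$, and the margin in Lemma B.1(b) is $o(4^k)$.

For large $n$, the core therefore contains an $r\times r$ array of cells of sheet $k$, together with their territories, where $n/4^k-4\le r\le4L\le k$. By (B.2), their values form a subtable $q$ of the table of each of them. By (B.1), (B.3) and the averaging estimate,

$$\|q-p_{\omega_n}\|\le24/L+4/r+3\cdot2^{-k}.$$

If $L$ was chosen large enough, then $\Psi_j(q)>20/r$ for all large $n$ in the subsequence. For such $n$ the machine has time to complete test $j$. It rejects, contradicting admissibility.

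*Proof of (iii).* Identify pixel $u$ with the square $u+[0,1)^2$. Let $p^{(n)}$ be $p$ dilated to $\Lambda_n$ and extended by zero. We construct a labelling of the whole pyramid, treating the two components separately.

Write the binary expansion $p^{(n)}=\sum_{k\ge1}2^{-k}\beta_k$. Each $\beta_k$ is the dilation of a fixed $\{0,1\}$-valued function. Let $m_k(x)$ be the mean of $\beta_k$ over the block of node $x$ of sheet $k$. Give this node the digit

$$\Big\lfloor\theta_k+\sum_{x'\le x}m_k(x')\Big\rfloor-\Big\lfloor\theta_k+\sum_{x'<x}m_k(x')\Big\rfloor,\tag{B.4}$$

where the sums run along its row and $\theta_k\in[0,1)$ is chosen below. Flag only the nodes that must be flagged. Give output $0$ to the nodes with first coordinate $0$; the other outputs are then determined.

Let $\chi_k(x)$ be an integer nearest to $m_k(x)$. Translations are continuous in $L_1$, so for fixed $k$

$$\sum_x|m_k(x)-m_k(x-(1,0))|=o(n^2),\qquad\sum_x|m_k(x)-\chi_k(x)|=o(n^2).$$

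The average over $\theta_k$ of the absolute difference between (B.4) and $\chi_k(x)$ is $|m_k(x)-\chi_k(x)|$. Choose $\theta_k$ so that the sum of these differences is at most its average. Then each fixed sheet has $o(n^2)$ changes of digit, and hence $o(n^2)$ flags. At most $4^{-k}n^2$ nodes of the sheets above $k$ sit in $\Lambda_n$. Thus $o(n^2)$ flagged nodes sit in $\Lambda_n$.

Next, in any block of sheet $m$,

$$\Big|\text{number of ones shown}-\int_{\text{block}}p^{(n)}\Big|\le(m+1)2^m.\tag{B.5}$$

Indeed, for $k\le m$, a digit on sheet $k$ is shown by $2^k$ pixels, while $2^{-k}\beta_k$ has integral $2^km_k(x)$ over the block of its node. By (B.4), each of the $2^{m-k}$ rows contributes an error of at most $2^k$. All $k>m$ together contribute between $0$ and $2^m$ to both terms of (B.5). It follows from (B.5) that the pictures shown converge to $p$.

Choose the marks and counters so that the territories of sheet $k$ are the blocks of sheet $2k$. Compute the summaries from zero remainders far to the left. Let $T_z(a)$ be the value of cell $z+a$ if its territory meets $\Lambda_n$, and void otherwise. Let the automata run. All rules now hold, except possibly the prohibition of rejection.

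A cell whose territory meets $\Lambda_n$ passes the first stage. Consider one of its non-void $r\times r$ subtables $q$, with $r\le k$. If $r\le2$, then $\Psi_j(q)\le\Psi_j(p)+1\le20/r$.

If $r\ge3$, let $W$ be the union of the corresponding territories. Let $W'$ be obtained by removing their outer ring. Then $W'\subset\Lambda_n$, so $p^{(n)}_{W'}$ is a zoom of $p$ and belongs to $\mathcal X$. By (B.1) and (B.5), each entry of $q$ differs from the mean of $p^{(n)}$ over its territory by at most

$$3\cdot2^{-k}+(2k+1)4^{-k}\le1/k\le1/r .$$

With the averaging estimate and (B.3), this gives

$$\|q-p^{(n)}_{W'}\|\le1/r+4/r+12/r<20/r .$$

So no test rejects $q$.

Every node sitting in $\Lambda_n$ belongs to a cell whose territory meets $\Lambda_n$. Lemma B.1(a) therefore gives the required pattern $\omega_n$. ∎

### C. Proofs of the theorems of Section IV

*Proof of Theorem IV.1:* Assume (i) and (ii). The functional $D_\gamma$ is hereditary, with $e=\gamma(g)$. Take a dyadic grid, choose one of the affine functions $\ell$ of (ii) for each of its squares, and add the integrals of $\ell(g)$ over these squares. This gives a computable sequence of elementary functionals. By Jensen's inequality and lower semicontinuity, their supremum is $D_\gamma-c$. So Theorem III.1(b) applies.

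Conversely, let $D_\gamma$ be the criterion of a counting model. Theorem III.1(a), applied to constant pictures, gives (i). Let $Z_n(\tau)$ be the sum of $\exp(\tau\sum Y_u)$ over the admissible patterns, and let $\psi$ be the convex conjugate of $\gamma$. By Varadhan's theorem,

$$n^{-2}\log Z_n(\tau)\to h+\psi(\tau),$$

with $h$ as in Appendix A. Since $Z_{mn}(\tau)\le Z_n(\tau)^{m^2}$, this limit is also the infimum. Hence $\gamma(y)-h$ is the supremum of $\tau y-t$ over the rational pairs $(\tau,t)$ such that $t>n^{-2}\log Z_n(\tau)$ for some $n$. An algorithm can list these pairs, which proves (ii). ∎

*Proof of Theorem IV.2:* If (IV.1) holds, take $e=\gamma_\vartheta(g)$ with $\vartheta$ attaining the minimum.

Conversely, let $\mathcal I$ be symmetric and hereditary. Let $\Theta$ be the family of non-empty compact convex sets $K\subset[0,1]\times[0,C]$ such that $\mathcal I(g)\le\int e$ whenever $(g,e)$ takes its values in $K$. By lower semicontinuity, $\Theta$ is closed, hence compact, in the Hausdorff metric. Put $\gamma_K(y)=\min\{t:(y,t)\in K\}$. Then $\mathcal I\le D_{\gamma_K}$ for all $K\in\Theta$. We must find a $K$ that gives equality at a given $g$ with $\mathcal I(g)<\infty$.

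Suppose first that $g$ takes values $y_1,\dots,y_m$ on sets of areas $\lambda_i>0$. For a probability vector $\mu$, let $J(\mu)$ be the value of $\mathcal I$ at the pictures taking these values on areas $\mu_i$. Each $\mu$ occurs in a small square of some rearrangement of $g$, so $0\le J\le C$ by (III.1).

Placing $\mu$ on two quarters of $V$ and $\mu'$ on the other two, we get from (III.1)

$$J\big(\tfrac{\mu+\mu'}2\big)\ge\tfrac12\big(J(\mu)+J(\mu')\big).$$

Being bounded, $J$ is concave. Extend it to $[0,\infty)^m$ by positive homogeneity, and let $(e_i)$ be a supergradient at $\lambda$. Then $J(\mu)\le\sum\mu_ie_i$ for all $\mu$, with equality at $\lambda$. In particular $e_i\ge0$.

To show that $e_i\le C$, let $\mu$ be a probability vector with positive entries. Cover $V$ by the four corner squares of side $r$ slightly larger than $\frac12$, and put $t=4r^2-1$. Arrange $\mu$ symmetrically, with value $y_i$ wherever these squares overlap. Adding (III.1) over the four squares gives

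$$J(\mu+t\delta_i)\le J(\mu)+Ct,$$

where $\delta_i$ is the $i$th unit vector. Thus the right partial derivatives of $J$ are at most $C$ in the open orthant. By concavity so are the left ones, and hence $e_i\le C$.

Let $K$ be the convex hull of the points $(y_i,e_i)$. Every $K$-valued function is a weak limit of functions taking only these finitely many values. So $K\in\Theta$, and $D_{\gamma_K}(g)\le\sum\lambda_ie_i=\mathcal I(g)$.

For general $g$, let $g_N$ be obtained by averaging $g$ on each set $\{\lfloor Ng\rfloor=i\}$. Fine rearrangements within these sets converge weakly to $g_N$, so $\mathcal I(g_N)\le\mathcal I(g)$. By the first case, there are $K_N\in\Theta$ and functions $e_N$ such that $(g_N,e_N)$ is $K_N$-valued and $\int e_N\le\mathcal I(g)$. Along a subsequence, $K_N\to K\in\Theta$ and $e_N\to e$ weakly. Since $K$ is closed and convex, $(g,e)$ is $K$-valued. Hence $D_{\gamma_K}(g)\le\mathcal I(g)$.

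The last assertion of the theorem follows from Theorem III.1. ∎

*Proof of Theorem IV.3:* Put $q=\alpha/(\alpha-1)$ and $a=1/q\in(0,1)$. The convex conjugate of $\gamma_\alpha$ is

$$\psi(\tau)=(1+\tau/q)_+^q-1 .$$

The Mittag-Leffler function $E_a(z)=\sum_{k\ge0}z^k/\Gamma(1+ak)$ is the moment generating function of a distribution on $[0,\infty)$, see [14]. Tilting and scaling this distribution, we obtain $\xi_u\ge0$ with

$$\psi_\xi(\tau):=\log Ee^{\tau\xi_u}=\log E_a(1+\tau/q)-\log E_a(1).$$

Inversion of the Laplace transform $s^{a-1}/(s^a-1)$ gives the classical formula (see [17])

$$E_a(t^a)=qe^t-\frac{\sin\pi a}{\pi}\int_0^\infty\frac{e^{-rt}\,r^{a-1}\,dr}{r^{2a}-2r^a\cos\pi a+1},\qquad t\ge0 .$$

Thus $e^{-t}E_a(t^a)$ is concave and increases from $1$ to $q$. Therefore $\ell(t)=\log E_a(t^a)$ is concave and strictly increasing, $\ell(0)=0$, and $\ell(t)-t$ is bounded.

Define $\kappa(x)=\ell^{-1}\big((x+\ell(1))_+\big)-1$. This function is convex and computable, $\kappa(0)=0$, and $\kappa(x)-x_+$ is bounded. Since $E_a(z)\le1$ for $z\le0$, we have

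$$\kappa(\psi_\xi(\tau))=\psi(\tau)\quad\text{for all real }\tau .$$

The conjugate $\kappa^*$ is finite exactly on $[0,1]$, is bounded there, and has minimum $0$. It is the supremum of $xy-t$ over the rational pairs with $t>\kappa(x)$. By Theorem IV.1, there is a counting model $(B_u)$ with criterion $D_{\kappa^*}$.

For $f\in C(V)$, integration over the $\xi_u$ and Varadhan's theorem give

$$\lim_n n^{-2}\log E\exp\Big(n^2\int f\,d\nu_n\Big)=\sup_{g\in\mathcal G}\int\big(\psi_\xi(f)g-\kappa^*(g)\big)=\int\psi(f).$$

The limit is finite and Gateaux differentiable in $f$. The case $f=1$ gives exponential tightness. By [7, Corollary 4.6.14], these properties imply the L.D.P. with the convex conjugate of the limit as rate function. By the duality formula [5, (II.11)], this conjugate is the $\alpha$-divergence. ∎

### D. Proof of Proposition II.1

Part (a) is [5, Lemma D.1], applied to the closed set $S$.

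For (b), convexity gives $\inf_{S^\circ}\tilde{\mathcal I}=\inf_S\tilde{\mathcal I}=:m$. The set $S^\circ$ is open, and $\tilde{\mathcal I}$ is the lower semicontinuous envelope of the convex hull of $\mathcal I$. So for each $\varepsilon>0$ there is a convex combination $\sum\lambda_iG_i\in S^\circ$ with $\sum\lambda_i\mathcal I(G_i)\le m+\varepsilon$.

Mix, with weights $\lambda_i$, the distributions $F_n$ conditioned on $|\int\varphi\,d(\nu_n-G_i)|<\delta$. For small $\delta$, this mixture satisfies the mean constraint. Its $I$-divergence from $F_n$ is at most $n^2(m+\varepsilon+o(1))$.

The sublevel sets of $D(\cdot\|F_n)$ are weakly compact, and the moment hypothesis makes the amplitudes uniformly integrable on them. Hence $Q_n^{MEM}$ exists for large $n$, and $d_n=n^{-2}D(Q_n^{MEM}\|F_n)$ satisfies $\limsup d_n\le m$.

On the other hand, for every $f\in C(V)$,

$$d_n\ge\int f\,dG_n^{MEM}-n^{-2}\log E_{F_n}\exp\Big(n^2\int f\,d\nu_n\Big).$$

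Taking $f=1$ bounds the total masses, so $G_n^{MEM}$ is relatively compact. By Varadhan's theorem, every limit point $G$ satisfies $\int f\,dG-\mathcal I^*(f)\le m$ for all $f$, where $\mathcal I^*$ is the convex conjugate of $\mathcal I$. Thus $\tilde{\mathcal I}(G)\le m$. Since $G\in S$, it is a minimizer. ∎
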